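# Nonexpansive models for asymptotically nonexpansive mappings in Hadamard spaces, and a Dini condition for similarity to a contraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when an asymptotically nonexpansive mapping with Lipschitz constants $k_n\to1$ is bi-Lipschitz conjugate to a restriction of a nonexpansive mapping of an Hadamard space. This holds for all such self-mappings of Hadamard spaces if and only if $k_n=1$ for some $n$. Otherwise there is a counterexample on the Euclidean square. Linear mappings behave differently: a Hilbert space operator with $\|T^n\|\le k_n$ is similar to a contraction whenever $\sum(k_n-1)/n<\infty$. It even suffices that $\prod_j\max\{1,\|T^{2^j}\|\}<\infty$, and this is optimal among nonincreasing bounds on the dyadic powers. For nonincreasing $k_n$ with $\sum(k_n-1)^2/n=\infty$, there are linear counterexamples.

**MSC:** 47H09; 47A45; 47H05; 53C23

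**Keywords:** Hadamard space; Asymptotically nonexpansive mapping; Similarity to a contraction; Monotone operator

## 1 Introduction

A self-mapping $T$ of a metric space $X$ is *asymptotically nonexpansive with sequence* $\{k_n\}\subset[1,\infty)$ if $k_n\to1$ and

$$d(T^nx,T^ny)\le k_n\,d(x,y),\quad \forall n\ge1,\ x,y\in X. \tag{1.1}$$

Since Goebel and Kirk [1] introduced this class, many theorems on nonexpansive mappings have been extended to it, usually under an assumption on the rate at which $k_n\to1$. Schu [2] assumed $\sum(k_n^2-1)<\infty$. Chang, Yao, Wen and Wang [3] assumed $(k_n-1)/\alpha_n\to0$ for the viscosity parameters $\alpha_n$ of their proximal point algorithm in Hadamard spaces. These extensions raise the following problem:

*If $k_n\to1$ fast enough, is $T$ just a nonexpansive mapping written in a different metric?*

The equivalent metric $\sup_{n\ge0}d(T^nx,T^ny)$ always makes $T$ nonexpansive, but it may lose the curvature inequalities on which the convergence proofs rest. We therefore ask for a *nonexpansive model*: a bi-Lipschitz embedding of $X$ into an Hadamard space which turns $T$ into the restriction of a nonexpansive mapping. On bounded complete $\mathbf R$-trees a change of metric of this kind is available (see [4, Remark 6.26]).

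For linear $T$ on a Hilbert space, the corresponding question is the classical problem of similarity to a contraction. The answer is positive if $\sup_{n\in\mathbf Z}\|T^n\|<\infty$ (Sz.-Nagy [5]), if the spectral radius is less than one (Rota [6]), or if some power of $T$ is a contraction (see Halmos [7]). In 1964, Foguel [8] showed that $\sup_{n\ge1}\|T^n\|<\infty$ is not enough (see also Lebow [9]). Kalton and Le Merdy [10] showed that a similarity cannot always bring this supremum close to one. The criteria of Holbrook [11] and Paulsen [12] use more than the norms of the powers: the first needs a nearby contraction, and the second needs bounds for all matrix polynomials in $T$.

In this article we prove the following results.

1. For nonlinear mappings, no rate is enough. If all $k_n>1$, there is a mapping of the square which satisfies (1.1) and has no nonexpansive model. For nonincreasing $k_n\le2$ we also determine, up to an absolute factor, the worst-case distortion needed to reach any Lipschitz constant $L\ge1$ (Theorem 3.1 and Corollary 3.2).
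2. For Hilbert space operators, the Dini condition
$$\sum_{n\ge1}\frac{k_n-1}{n}<\infty \tag{1.2}$$
implies similarity to a contraction (Theorem 3.3). It is much weaker than Schu's condition, and allows $k_n=1+(\log n)^{-a}$ for every $a>1$. A continuous version yields maximal monotone operators (Corollary 3.4).
3. If $k_n$ is nonincreasing and $\sum(k_n-1)^2/n=\infty$, some Hilbert space operator satisfying (1.1) has no nonexpansive model, linear or not (Theorem 3.5).

To our knowledge, no rate with all $k_n>1$ was previously known to force similarity to a contraction. We do not settle the linear problem for sequences between the last two conditions, such as $1+(\log n)^{-a}$ with $1/2<a\le1$.

The proof of Theorem 3.1 uses the short-diagonal argument of Enflo [13], iterated as in the work of Newman and Rabinovich [14] on diamond graphs. The operator in Theorem 3.5 is a weighted variant of Foguel's.

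## 2 Preliminaries and Hadamard spaces

An *Hadamard space* is a complete CAT(0) space. Finite $\ell^2$-products of rescaled Hadamard spaces are Hadamard spaces. The quasilinearization

$$\langle\overrightarrow{xy},\overrightarrow{wz}\rangle=\tfrac12\big(d^2(x,z)+d^2(y,w)-d^2(x,w)-d^2(y,z)\big)$$

of such a space is at most $d(x,y)d(w,z)$ (see [15]). Consequently

$$d^2(x,z)+d^2(y,w)\le d^2(x,y)+d^2(y,z)+d^2(z,w)+d^2(w,x). \tag{2.1}$$

**Definition 2.1** Let $T:X\to X$ and $L\ge1$. An *$L$-model of $T$ with distortion $D<\infty$* consists of an Hadamard space $Y$, an $L$-Lipschitz mapping $S:Y\to Y$ and a mapping $\iota:X\to Y$ such that $S\iota=\iota T$ and

$$d(x,y)\le d_Y(\iota x,\iota y)\le D\,d(x,y),\quad\forall x,y\in X.$$

A $1$-model is called a *nonexpansive model*.

Throughout, $H$ is a real Hilbert space and operators are bounded and linear, apart from the generator in Corollary 3.4. A *form* is a bounded quadratic form $g$ on $H$, and $g(\cdot,\cdot)$ is its symmetric bilinear form. It has *bounds* $a,b>0$ if $a\|x\|^2\le g(x)\le b\|x\|^2$ for all $x$.

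An operator $T$ is *similar to a contraction* if $g(Tx)\le g(x)$ for all $x$ and some form $g$ having such bounds. In that case $T$ has a nonexpansive model. For complex-linear $T$, the form $g(x)+g(ix)$ gives the usual complex similarity.

**Lemma 2.2** *Let $T$ be an operator and $a,b>0$. Suppose that for arbitrarily large $n$ there are forms $g_0,\dots,g_{n-1}$ with bounds $a,b$ such that $g_{m+1}(Tx)\le g_m(x)$ for all $x$ and $m<n-1$. Then there is a form $g$ with bounds $a,b$ such that $g(Tx)\le g(x)$ for all $x$.*

*Proof* The mean $\bar g_n=\frac1n\sum_m g_m$ has bounds $a,b$ and satisfies $\bar g_n(Tx)\le\bar g_n(x)+\frac bn\|Tx\|^2$. Take a pointwise cluster point as $n\to\infty$. □

**Lemma 2.3** *Let $p$ be a form with positive bounds, $V$ an operator, $\ell\ge0$, and $q(x)=p(x)+\ell\|Vx\|^2$. There is an operator $K$ such that*

$$q(Kx)=p(x),\qquad |q(x-Kx,y)|\le\ell\,\|Vx\|\,\|Vy\|,\quad\forall x,y\in H.$$

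*Proof* The operator $R=\sqrt\ell\,V$ is a contraction from the Hilbert space $(H,q)$ to $H$. Put $K=(I-R^*R)^{1/2}$, where the adjoint refers to these two spaces. Then $q(Kx)=q(x)-\|Rx\|^2=p(x)$. Moreover, $I-K=R^*\psi(RR^*)R$, where $\psi(t)=(1+\sqrt{1-t})^{-1}$. The inequality follows because $\|\psi(RR^*)\|\le1$. □

**Lemma 2.4** *If $\omega\ge0$ is subadditive on the positive integers, then*

$$\sum_{j\ge0}\omega(2^j)\le9\sum_{n\ge1}\frac{\omega(n)}n.$$

*If $\omega\ge0$ is subadditive and measurable on $(0,\infty)$, then $\sum_{j\in\mathbf Z}\omega(2^j)\le4\int_0^\infty\omega(s)\,ds/s$.*

*Proof* Averaging $\omega(N)\le\omega(n)+\omega(N-n)$ over $1\le n<N$ gives $\omega(N)\le\frac4N\sum_{n<N}\omega(n)$ for $N\ge2$. In the same way $\omega(t)\le\frac2t\int_0^t\omega$. Now sum over the powers of two and use $\sum_{2^j\ge s}2^{-j}\le2/s$. □

The next lemma is due to Fournier [16]. We recall its short proof.

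**Lemma 2.5** *Let $m_0,\dots,m_J$ be positive integers with $m_{j+1}>2m_j$, and let $a_0,\dots,a_J$ be real numbers with $\sum a_j^2=1$. There is a real polynomial $P$ with $|P|\le\sqrt e$ on the unit circle whose coefficient of $z^{m_j}$ is $a_j$ for each $j$.*

*Proof* Put $P_{-1}=0$, $Q_{-1}=1$ and

$$P_j=P_{j-1}+a_jz^{m_j}Q_{j-1},\qquad Q_j=Q_{j-1}-a_jz^{-m_j}P_{j-1}.$$

By induction the exponents of $P_j$ lie in $[1,m_j]$, and those of $Q_j-1$ lie in $[-m_j,-1]$. Step $j$ therefore creates the coefficient $a_j$ and does not change the earlier prescribed ones. On the circle, $|P_J|^2+|Q_J|^2=\prod(1+a_j^2)\le e$. □

The last lemma uses the standard method of linearization by invariant means (see [17]).

**Lemma 2.6** *An operator $T$ with dense range which has a nonexpansive model is similar to a contraction.*

*Proof* Put $F(x,y)=d_Y^2(\iota x,\iota y)$. Let $\mathfrak m$ be a translation-invariant mean on the abelian group $H$, and define

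$$N_m(v)=\mathfrak m_z\,F(T^mz,T^mz+v),\quad m\ge0.$$

Then $\|v\|^2\le N_m(v)\le D^2\|v\|^2$ and $N_{m+1}(Tv)\le N_m(v)$.

The mean is unchanged if $T^mz$ is replaced by $T^mz+w$ with $w\in T^mH$. The same holds for every $w\in H$, because $T^mH$ is dense and $x\mapsto F(x,x+v)$ is Lipschitz. Averaging (2.1) over parallelograms thus gives

$$N_m(u+v)+N_m(u-v)\le2N_m(u)+2N_m(v). \tag{2.2}$$

In particular $N_m(2v)\le4N_m(v)$, so $g_m(v)=\lim_k4^{-k}N_m(2^kv)$ exists. It satisfies (2.2) and $g_m(2v)=4g_m(v)$. Substituting $(u+v,u-v)$ for $(u,v)$ yields the reverse inequality. Hence $g_m$ satisfies the parallelogram law, and by the Jordan–von Neumann argument it is a form with bounds $1,D^2$. Since $g_{m+1}(Tv)\le g_m(v)$, Lemma 2.2 applies. □

## 3 The main results

We begin with nonlinear mappings.

**Theorem 3.1** *Let $\{k_n\}\subset[1,2]$ be nonincreasing with $k_n\to1$. For $L\ge1$ put*

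$$N(L)=\inf\{n\ge1:k_n\le L^n\},\qquad\inf\emptyset=\infty.$$

(i) *If $N(L)<\infty$, every self-mapping of an Hadamard space satisfying* (1.1) *has an $L$-model with distortion $2\sqrt{N(L)}$.*

(ii) *There is a self-mapping $T$ of the Euclidean square $[0,1]^2$ satisfying* (1.1) *such that, for every $L\ge1$, every $L$-model of $T$ has distortion at least $\sqrt{N(L)}/23$. If all $k_n>1$, then $T$ has no nonexpansive model, although $T^n\to(0,0)$ uniformly.*

*Proof* (I) *First we prove* (i).

Let $N=N(L)$ and give $Y=X^N$ the metric $d_Y^2=\sum_{i=0}^{N-1}L^{-2i}d^2(x_i,y_i)$. Put

$$\iota x=(x,Tx,\dots,T^{N-1}x),\qquad S(x_0,\dots,x_{N-1})=(x_1,\dots,x_{N-1},T^Nx_0).$$

Then $S\iota=\iota T$, and $S$ is $L$-Lipschitz because $k_N\le L^N$. The distortion bound follows from $k_n\le2$.

(II) *Next we construct the mapping in* (ii).

For $r\ge1$ put

$$s_r=\tfrac14\sqrt{\log k_{16r}}\in[0,\tfrac14],\qquad\lambda_r=\exp(-s_r^2/r)\in[\tfrac12,1].$$

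If $s_r>0$, choose $n_r$ with $\lambda_r^{4n_r}\le1/2$. Otherwise put $n_r=0$. Let $u_1=1$ and $u_{r+1}=2^{-n_r-2}u_r$. Let $\varphi$ be the continuous function with $\varphi(0)=0$ and slope $\lambda_r$ on $[u_{r+1},u_r]$. Then $x/2\le\varphi(x)\le x$.

We shall put

$$T(x,y)=(\varphi(x),h(x,y)),$$

where $h\ge0$ vanishes on the lines $x=0$ and $x=u_r$, and satisfies

$$|h(x,y)-h(x',y')|\le s_r|x-x'|+\tfrac14|y-y'| \tag{3.1}$$

on each strip $[u_{r+1},u_r]\times[0,1]$. These conditions give $0\le h(x,y)\le x$, so $T$ is a continuous self-mapping of the square. If all $k_n>1$, then $\varphi(x)<x$ for $x>0$. In that case $\varphi^n(1)\to0$, and $T^n\to(0,0)$ uniformly.

If $s_r=0$, put $h=0$ on the strip. Suppose that $s_r>0$. The *rhombus* of a horizontal segment of length $2t$ has that segment as one diagonal, and a vertical diagonal of length $2s_rt$. The points $a_i=\varphi^{n_r-i}(u_r/2)$, $0\le i\le n_r$, lie in $(u_{r+1},u_r)$.

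For small $\eta>0$ we form a finite tree of horizontal segments, with generations $0,\dots,n_r$. The segments are numbered $\nu=0,1,\dots$ generation by generation, and segment $\nu$ is placed at height $10^\nu\eta$.

- The root lies over $[a_0,a_0+\eta]$.
- A segment of generation less than $n_r$ has one child for each of the four sides of its rhombus. If the side lies over $[\alpha,\beta]$, the child lies over $[\varphi^{-1}(\alpha),\varphi^{-1}(\beta)]$.

At the two endpoints of each child, define $h$ so that $T$ maps them to the endpoints of the corresponding side.

All segments have length at most $\eta$, and those of generation $i$ tend to $(a_i,0)$ as $\eta\to0$. Hence, for small $\eta$, all rhombi lie in the interior of the strip. We check (3.1) on the points where $h$ has been prescribed.

- On the endpoints of one child, $h$ has slope $\pm s_r\lambda_r$.
- The values of $h$ on children with numbers at most $\nu$ lie in $[0,2\cdot10^{\nu-1}\eta]$. The height of segment $\nu$ exceeds all earlier heights by at least $9\cdot10^{\nu-1}\eta$. Thus (3.1) holds between different children.
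- The prescribed values tend to $0$ with $\eta$. Thus, for small $\eta$, (3.1) holds between the endpoints and the two boundary lines.

Extend $h$ to the strip by McShane's theorem, using the metric on the right of (3.1), and take the positive part.

(III) *Next we prove that $T$ satisfies* (1.1).

Fix $n$ and two orbits $(x_i,y_i)$, $(x_i',y_i')$. If $x_0=x_0'$, then (1.1) follows from (3.1). Otherwise, by continuity and by subdividing the segment between the initial points, we may assume that for each $i<n$ both $x_i$ and $x_i'$ lie in one interval $[u_{r_i+1},u_{r_i}]$. The indices $r_i$ are nondecreasing, so the numbers $s_{r_i}$ are nonincreasing.

Put $\Lambda_i=\prod_{l<i}\lambda_{r_l}$, $\xi=|x_0-x_0'|$ and $\zeta_i=|y_i-y_i'|/\Lambda_i$. Then $|x_i-x_i'|=\Lambda_i\xi$, and (3.1) gives $\zeta_{i+1}\le2s_{r_i}\xi+\zeta_i/2$. Therefore $\zeta_n\le\beta\xi+\zeta_0/2$, where

$$\beta=2\sum_{i<n}2^{-(n-1-i)}s_{r_i}\le\frac4n\sum_{i<n}s_{r_i}$$

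by Chebyshev's sum inequality. In particular $\beta^2\le\frac{16}n\sum_{i<n}s_{r_i}^2$. Since $\xi^2+\zeta_n^2\le e^{2\beta^2}(\xi^2+\zeta_0^2)$, the logarithm of the factor by which $T^n$ changes the distance is at most

$$\beta^2+\log\Lambda_n\le\sum_{i<n}s_{r_i}^2\Big(\frac{16}n-\frac1{r_i}\Big).$$

A term with $16r_i\le n$ is nonpositive. Any other term is at most $\frac1n\log k_{16r_i}\le\frac1n\log k_n$. This proves (1.1).

(IV) *Finally we estimate the distortion $D$ of an $L$-model.*

Let $16r<N(L)$, and write $s=s_r$, $\lambda=\lambda_r$. Then $k_{16r}>L^{16r}$, so $s>0$ and $L<1/\lambda$. For a segment of the $r$th tree with endpoints $p,q$, put

$$\rho=d_Y^2(\iota p,\iota q)/|p-q|^2\le D^2.$$

Suppose that the segment has length $2t$ and generation less than $n_r$. Apply (2.1) to the images of the vertices of its rhombus. The left side is at least $4t^2\rho+4s^2t^2$. Hence the endpoints of some side have images at squared distance at least $t^2(\rho+s^2)$.

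The corresponding child has length $t/\lambda$, and $T$ maps its endpoints to those of this side. Since $S$ is $L$-Lipschitz, the ratio $\rho'$ of the child satisfies

$$\rho'\ge L^{-2}\lambda^2(\rho+s^2)\ge\lambda^4(\rho+s^2).$$

Iterating from the root, we obtain

$$D^2\ge s^2\sum_{i=1}^{n_r}\lambda^{4i}\ge\frac{s^2}{2(e^{4s^2/r}-1)}\ge\frac r{16}.$$

If $N(L)=\infty$, this holds for every $r$, so no $L$-model exists. If $16<N(L)<\infty$, we may take $r\ge N(L)/32$, and then $D^2\ge N(L)/512$. If $N(L)\le16$, the assertion follows from $D\ge1$. □

**Corollary 3.2** *Let $\{k_n\}\subset[1,\infty)$ and $k_n\to1$. Every self-mapping of an Hadamard space satisfying* (1.1) *has a nonexpansive model if and only if $k_n=1$ for some $n$.*

*Proof* If $k_N=1$, use step (I) with $L=1$. Otherwise apply Theorem 3.1(ii) to the sequence $\min\{2,k_1,\dots,k_n\}$. □

The counterexample is uniformly asymptotically regular, as required in [3]. We now turn to linear mappings.

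**Theorem 3.3** (i) *Let $T$ be an operator on $H$ such that*

$$\Pi:=\prod_{j\ge0}\max\{1,\|T^{2^j}\|\}<\infty.$$

*Then there is a form $g$ with $g(Tx)\le g(x)$ for all $x$, whose bounds $a,b>0$ depend only on an upper bound for $\Pi$. In particular, an operator satisfying* (1.1) *and* (1.2) *is similar to a contraction.*

(ii) *If $\{\kappa_j\}\subset[1,\infty)$ is nonincreasing and $\prod\kappa_j=\infty$, there is an operator on $\ell^2$ with $\|T^{2^j}\|\le\kappa_j$ for all $j\ge0$ which is not similar to a contraction.*

For a contraction, the squared norm lost over a time interval is the sum of the losses over its two halves. We imitate this splitting for slightly damped powers of $T$, correcting the vector at every dyadic scale. The main point is that the corrections add up in squares.

*Proof* (I) *First we reduce* (i) *to a construction on a finite time interval.*

Put $\mu_j=(1+2^{-j})\max\{1,\|T^{2^j}\|\}$. Then

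$$\mu_j>1,\qquad\mu_j>\|T^{2^j}\|,\qquad\mu_{j+1}\le\mu_j^2,\qquad M:=\prod_j\mu_j\le e^2\Pi.$$

Fix $J\ge1$. By Lemma 2.2, it suffices to find forms $g_m$, $0\le m<2^J$, with $g_{m+1}(Tx)\le g_m(x)$ and with bounds depending only on $M$. About the norms of the powers, we shall use only that $\|T^{2^j}\|\le\mu_j$ for $j\le J$.

Keeping the numbers $\mu_j$ fixed, we may assume that $T$ is surjective. Indeed, for $\eta>0$ the operator

$$(y_0,y_1,y_2,\dots)\mapsto(Ty_0+\eta y_1,\ \eta y_2,\ \eta y_3,\dots)$$

on $\ell^2(H)$ is surjective and extends $T$. For small $\eta$ it satisfies the same finitely many norm bounds. Forms constructed for it can be restricted to $H$.

(II) *Next we estimate the correction at one scale.*

For $0\le j\le J$ put

$$B_j=\mu_j^{-2}T^{2^j},\qquad p_j(x)=\|x\|^2-\|B_jx\|^2.$$

Since $\|B_j\|\le1/\mu_j<1$, the form $p_j$ has positive bounds, and

$$\min\{p_j(y),p_j(B_jy)\}\ge(\mu_j^2-1)\|B_j^2y\|^2. \tag{3.2}$$

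For $j<J$ we have $B_{j+1}=\sigma_jB_j^2$, where $\sigma_j=\mu_j^4/\mu_{j+1}^2\in[1,\mu_j^4]$. With $\ell_j=\sigma_j^2-1$, this gives

$$q_j(x):=p_j(x)+p_j(B_jx)=p_{j+1}(x)+\ell_j\|B_j^2x\|^2.$$

Let $K_j$ be the operator given by Lemma 2.3 for this decomposition of $q_j$. Then

$$p_j(K_jx)+p_j(B_jK_jx)=p_{j+1}(x). \tag{3.3}$$

Let $x,v\in H$ and $v'=K_j(x+v)-x$. Then $K_jv=v'+(x-K_jx)$, so

$$p_{j+1}(v)=q_j(K_jv)\ge q_j(v')-2\ell_j\|B_j^2x\|\,\|B_j^2v'\|.$$

Put $\delta_j=2\ell_j^2/(\mu_j^2-1)$. By Young's inequality and $\sigma_j\ge1$,

$$2\ell_j\|B_j^2x\|\,\|B_j^2v'\|\le\tfrac12(\mu_j^2-1)\|B_j^2v'\|^2+\delta_j\|B_{j+1}x\|^2.$$

Together with (3.2), this gives the key estimate

$$p_j(v')+p_j(B_jv')-\tfrac12\min\{p_j(v'),p_j(B_jv')\}\le p_{j+1}(v)+\delta_j\|B_{j+1}x\|^2. \tag{3.4}$$

Since $\ell_j\le\mu_j^8-1\le4\mu_j^6(\mu_j^2-1)$, we also have

$$\sum_j\ell_j\le M^8,\qquad\sum_j\delta_j\le\Delta:=32M^{14}. \tag{3.5}$$

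(III) *Next we define a nonincreasing sequence of forms $G_m$.*

Given $x\in H$, attach a vector to each dyadic block of $\{0,\dots,2^J-1\}$. The whole block receives $x$. If a block of size $2^{j+1}$ receives $u$, its left half receives $K_ju$ and its right half receives $B_jK_ju$.

The *weight* of a block of size $2^j$ with vector $u$ is $p_j(u)$. By (3.3), the weight of a block is the sum of the weights of its halves. Put

$$G_m(x)=\|B_Jx\|^2+\sum_{t=m}^{2^J-1}\operatorname{weight}(\{t\}),\quad0\le m<2^J.$$

All the vectors depend linearly on $x$. Hence the $G_m$ are forms, and $G_{m+1}\le G_m$.

(IV) *Next we prove that $G_m(x)$ is comparable with $\|T^mx\|^2$.*

Write $m=\sum_{j<J}m_j2^j$ with $m_j\in\{0,1\}$. Define the uncorrected vectors by

$$x_J=x,\qquad x_j=B_j^{m_j}x_{j+1},$$

and put $b_j=\|B_jx_j\|^2$. Then $x_0=c\,T^mx$ for a scalar $c\in[M^{-2},1]$.

Write the vector of the block of size $2^j$ containing $m$ as $x_j+v_j$, so that $v_J=0$. For $j<J$, write the vector of its sibling as $B_j^{1-m_j}x_{j+1}+w_j$. Then $v_j$ and $w_j$ are, in some order, $v'$ and $B_jv'$, where $v'=K_j(x_{j+1}+v_{j+1})-x_{j+1}$. Thus (3.4) yields

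$$p_j(v_j)+\tfrac12p_j(w_j)\le p_{j+1}(v_{j+1})+\delta_jb_{j+1}.$$

Summing over $i\le j<J$, we get

$$p_i(v_i)+\tfrac12\sum_{j\ge i}p_j(w_j)\le E_i:=\sum_{j\ge i}\delta_jb_{j+1}. \tag{3.6}$$

The set $\{m,\dots,2^J-1\}$ is the disjoint union of $\{m\}$ and the siblings with $m_j=0$. Hence

$$G_m(x)=p_0(x_0+v_0)+\sum_{m_j=0}p_j(B_jx_j+w_j)+b_J. \tag{3.7}$$

Put $t_j=p_j(B_jx_j)$ if $m_j=0$, and $t_j=0$ if $m_j=1$. In both cases

$$0\le t_j=b_j-\sigma_j^{-2}b_{j+1}. \tag{3.8}$$

Deleting the errors $v_0,w_j$ from (3.7) therefore leaves

$$U:=p_0(x_0)+\sum_jt_j+b_J=\|x_0\|^2+\sum_j(1-\sigma_j^{-2})b_{j+1}. \tag{3.9}$$

Below we use the inequality $p(y\pm z)\le2p(y)+2p(z)$ for nonnegative forms.

*Upper bound.* By (3.8), $b_{j+1}\le\sigma_j^2b_j$, so $b_j\le M^8\|x_0\|^2$ for all $j$. From (3.5)–(3.9) we obtain

$$G_m(x)\le2U+4E_0\le(2+2M^{16}+4\Delta M^8)\|x_0\|^2.$$

*Lower bound.* By (3.8), $t_j\ge b_j-b_{j+1}$. Using (3.6) and (3.7), we obtain for $0\le i\le J$

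$$b_i\le\sum_{j\ge i}t_j+b_J\le2G_m(x)+4E_i=:Z_i.$$

It follows that $Z_i=Z_{i+1}+4\delta_ib_{i+1}\le(1+4\delta_i)Z_{i+1}$. Since $Z_J=2G_m(x)$,

$$\|x_0\|^2\le U\le2G_m(x)+4E_0=Z_0\le2e^{4\Delta}G_m(x).$$

We have proved that $a\|T^mx\|^2\le G_m(x)\le b\|T^mx\|^2$, where $a,b>0$ depend only on $M$. Since $T^m$ is surjective, the formula $g_m(T^mx)=G_m(x)$ defines a form on $H$ with bounds $a,b$. The inequality $G_{m+1}\le G_m$ says that $g_{m+1}(Ty)\le g_m(y)$ for all $y$. This proves the first assertion of (i). The second follows from Lemma 2.4, applied to $\omega(n)=\log\max\{1,\|T^n\|\}\le k_n-1$.

(V) *Finally we prove* (ii).

For integers $n\ge0$ put

$$w(n)=\tfrac12\sum_{j\ge0}(\log\kappa_j)\operatorname{dist}(2^{-j}n,2\mathbf Z).$$

Let $T$ be the forward weighted shift on $\ell^2$ with weights $\exp(w(n+1)-w(n))$. The terms of $w$ with $j<i$ are $2^i$-periodic, so

$$|w(n+2^i)-w(n)|\le\tfrac12\sum_{j\ge i}2^{i-j}\log\kappa_j\le\log\kappa_i.$$

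Thus $\|T^{2^i}\|\le\kappa_i$. Each distance function in the sum has mean $1/2$ over its period, so $w$ is unbounded. Since $\|T^n\|\ge\exp w(n)$, the powers of $T$ are unbounded, and $T$ is not similar to a contraction. □

**Corollary 3.4** *Let $-A$ generate a strongly continuous linear semigroup $\{T(t)\}$ on $H$ with*

$$\int_0^\infty\log\max\{1,\|T(t)\|\}\,\frac{dt}t<\infty.$$

*Then $A$ is maximal monotone for an equivalent inner product. In that inner product, for all $\lambda>0$, the resolvent $(I+\lambda A)^{-1}$ is firmly nonexpansive and the implicit midpoint mapping $(I-\lambda A)(I+\lambda A)^{-1}$ is nonexpansive.*

*Proof* By Lemma 2.4, Theorem 3.3(i) applies to all the operators $T(2^{-i})$ with the same bounds $a,b$. Let $g$ be a pointwise cluster point of the resulting forms as $i\to\infty$. Then $g(T(t)x)\le g(x)$ for dyadic $t\ge0$, and by continuity for all $t\ge0$. By the Lumer–Phillips theorem, $A$ is maximal monotone for $g$. The remaining assertions are standard consequences of maximal monotonicity. □

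The last theorem shows that some rate is needed even for linear mappings.

**Theorem 3.5** *Let $\{k_n\}\subset[1,\infty)$ be nonincreasing, with $k_n\to1$ and $\sum(k_n-1)^2/n=\infty$. There is a Hilbert space operator with $\|T^n\|\le k_n$ for all $n$ which has no nonexpansive model.*

*Proof* (I) *First we define $T$.*

Put $\varepsilon_n=\min\{1,k_n-1\}>0$ and $\gamma_j=\frac12\varepsilon_{2\cdot3^{j+1}}$ for $j\ge0$. By Cauchy condensation, $\sum\gamma_j^2=\infty$.

Let $H$ have the orthonormal basis $\{e_i\}_{i\in\mathbf Z}\cup\{f_i\}_{i\ge0}$. Define a contraction $T_0$ by

$$T_0e_i=e_{i+1}\ (i\ge0),\qquad T_0e_{-l}=\tfrac12\varepsilon_{2l}\,e_{-l+1}\ (l\ge1),\qquad T_0f_i=f_{i-1},$$

where $f_{-1}=0$. Let $T$ agree with $T_0$ on the basis, except that

$$Te_{3^j}=e_{3^j+1}+\gamma_jf_{3^j},\quad j\ge0.$$

The range of $T$ contains every basis vector, so it is dense.

(II) *Next we prove that $W_n=T^n-T_0^n$ has norm at most $\varepsilon_n$.*

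Clearly $W_nf_i=0$. For $i\ge0$ we have $W_ne_i=0$ unless there is $j$ with

$$i\le3^j\le n+i-1\le2\cdot3^j.$$

Such a $j$ is unique, and then $W_ne_i=\gamma_jf_p$ with $p=2\cdot3^j+1-n-i$. Since $p+n-1\in[3^j,2\cdot3^j]$, the index $p$ determines $j$ and $i$. Also $n\le3^{j+1}$, so $\gamma_j\le\varepsilon_{2n}/2$. Hence $W_n$ has norm at most $\varepsilon_{2n}/2$ on the closed span of $\{e_i\}_{i\ge0}$.

For $l\ge n$ we have $W_ne_{-l}=0$. For $1\le l<n$,

$$\|W_ne_{-l}\|\le2^{-l}\varepsilon_{2l}\|W_{n-l}e_0\|\le2^{-l-1}\varepsilon_{2l}\,\varepsilon_{2(n-l)}\le2^{-l-1}\varepsilon_n.$$

Adding these estimates gives $\|W_n\|\le\varepsilon_n$. Therefore $\|T^n\|\le k_n$.

(III) *Finally we prove that $T$ has no nonexpansive model.*

Otherwise $T$ is similar to a contraction by Lemma 2.6. By von Neumann's inequality there is then a constant $C$ with $\|P(T)\|\le C\sup_{|z|=1}|P(z)|$ for all real polynomials $P$.

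By step (II), $\langle T^ne_0,f_0\rangle$ equals $\gamma_j$ if $n=m_j:=2\cdot3^j+1$, and is zero for all other $n\ge0$. Apply Lemma 2.5 with $a_j=\gamma_j\big(\sum_{i\le J}\gamma_i^2\big)^{-1/2}$. We obtain

$$\Big(\sum_{j\le J}\gamma_j^2\Big)^{1/2}=\langle P(T)e_0,f_0\rangle\le C\sqrt e$$

for every $J$. This contradicts $\sum\gamma_j^2=\infty$. □

## References

1. Goebel, K., Kirk, W.A.: A fixed point theorem for asymptotically nonexpansive mappings. Proc. Am. Math. Soc. **35**, 171–174 (1972)
2. Schu, J.: Iterative construction of fixed points of asymptotically nonexpansive mappings. J. Math. Anal. Appl. **158**, 407–413 (1991)
3. Chang, S.-S., Yao, J.-C., Wen, C.-F., Wang, L.: A modified viscosity implicit-type proximal point algorithm for monotone inclusions and asymptotically nonexpansive mappings in Hadamard spaces. J. Inequal. Appl. (2018)
4. Uniformly Lipschitzian mappings on CAT(κ) spaces via the Euclidean cone. Preprint, arXiv:2612.17037 (2026)
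5. Sz.-Nagy, B.: On uniformly bounded linear transformations in Hilbert space. Acta Sci. Math. (Szeged) **11**, 152–157 (1947)
6. Rota, G.-C.: On models for linear operators. Commun. Pure Appl. Math. **13**, 469–472 (1960)
7. Halmos, P.R.: Ten problems in Hilbert space. Bull. Am. Math. Soc. **76**, 887–933 (1970)
8. Foguel, S.R.: A counterexample to a problem of Sz.-Nagy. Proc. Am. Math. Soc. **15**, 788–790 (1964)
9. Lebow, A.: A power-bounded operator that is not polynomially bounded. Mich. Math. J. **15**, 397–399 (1968)
10. Kalton, N.J., Le Merdy, C.: Solution of a problem of Peller concerning similarity. J. Oper. Theory **47**, 379–387 (2002)
11. Holbrook, J.A.R.: Operators similar to contractions. Acta Sci. Math. (Szeged) **34**, 163–168 (1973)
12. Paulsen, V.I.: Every completely polynomially bounded operator is similar to a contraction. J. Funct. Anal. **55**, 1–17 (1984)
13. Enflo, P.: On the nonexistence of uniform homeomorphisms between $L_p$-spaces. Ark. Mat. **8**, 103–105 (1969)
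14. Newman, I., Rabinovich, Y.: A lower bound on the distortion of embedding planar metrics into Euclidean space. Discrete Comput. Geom. **29**, 77–81 (2003)
15. Berg, I.D., Nikolaev, I.G.: Quasilinearization and curvature of Aleksandrov spaces. Geom. Dedic. **133**, 195–218 (2008)
16. Fournier, J.J.F.: An interpolation problem for coefficients of $H^\infty$ functions. Proc. Am. Math. Soc. **42**, 402–408 (1974)
17. Benyamini, Y., Lindenstrauss, J.: Geometric Nonlinear Functional Analysis, vol. 1. Am. Math. Soc., Providence (2000)
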